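# How Far the Odds-Ratio Rule Extends to Weighted Majority Voting: A Matching Theorem and Sharp Counterexamples

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lam and Suen proved that two new votes cannot lower the recognition rate of a majority of independent classifiers if the product of their odds ratios is at least the largest odds ratio $R$ already present. They also proposed doubling a vote. We determine how far the first result survives such weighting. Throughout, the classifiers are independent, the original ones have positive integer weights and are correct with probability at least 1/2, and the two new votes have weight one. For odd total weight, the rule is valid over a set of weights containing 1 if and only if each weight divides the larger ones. Thus it survives repeated doubling, but fails for the weights 2, 2, 3. For odd total weight and weights at most $W\ge2$, the threshold must be raised to exactly $R^{W-1}$. For equally competent classifiers the exponent is $W-2\sqrt W+O(W^{1/4})$, and Condorcet's monotonicity holds up to $W=6$ and fails at $W=7$. For even total weight with at least one vote of weight one, the rule holds for weights 1 and 2, and no threshold suffices if any other weight is allowed. The upper bounds rest on a matching theorem for arbitrary weights.**

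***Index Terms*—Classifier combination, Hall's theorem, odds ratio, weighted majority vote, zero-sum sequence.**

## I. Introduction

When classifiers are combined by voting, it is useful to know whether further classifiers will improve the combination. For independent voters of equal competence, the answer goes back to Condorcet. Voters of unequal competence are added in [6] and [9]. In [15], a necessary and sufficient condition is found for two new members to improve a simple majority whose competences are all known. Randomly chosen subcommittees are treated in [1], and exchangeable votes in [12].

A particularly convenient criterion is due to Lam and Suen [10]: it is enough to compare the product of the two new odds ratios with the best odds ratio in the panel. Their proof uses Hall's theorem to match each marginal win with a marginal failure that differs from it in one vote. Later in the same work, they propose doubling the vote of a good classifier. However, their criterion is established only for panels in which no vote has been doubled, and their matching need not exist once the weights differ.

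The best weights for independent voters are well understood [13], [16]. In contrast, we know of no counterpart of the Lam–Suen criterion for a panel with given weights, and the two obvious arguments do not supply one. Reversing all the votes matches wins with failures, but the resulting bound grows exponentially with the size of the panel. Exchange arguments of the kind used in integer programming [5], [11] find a failure close to each win, but many wins may lead to the same failure.

We will show that a matching can be both one-to-one and local. Consequently, the worst case is always attained by a *primitive* panel, in which the narrowest win can occur in only one way. This gives the exact limits of the criterion, together with examples that attain them.

Two ingredients are borrowed. Sorting pairs of configurations by the set on which they differ is the *folding* operation, used for correlation inequalities in [2] and [14] and applied repeatedly in [7]. Here it is used to verify Hall's condition. Primitive panels correspond to the primitive partition identities of [4], and we bound their size by an inequality of Sissokho [17].

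## II. The Weighted Voting Problem

A *panel* consists of finitely many classifiers, or *experts*. Expert $i$ has a positive integer weight $w_i$ and is correct with probability $p_i$. Its odds ratio is $r_i=p_i/(1-p_i)$, and $R=\max_i r_i$. A vote of weight one is called *single*. A panel is *odd* or *even* according to its total weight. The consensus is correct when the correct experts hold more than half of this weight, so a tie counts as a rejection, as in [10].

Two new experts, correct with probabilities $q_1,q_2\in(0,1)$, are to be added. We write

$$Q=\frac{q_1q_2}{(1-q_1)(1-q_2)}$$

and make the following assumptions.

A1: All experts, old and new, are independent.

A2: $1/2\le p_i<1$ for every $i$, so that $1\le r_i\le R$.

A3: The two new votes are single.

A *pattern* on a subpanel $T$ is a vector $x\in\{+1,-1\}^T$, and $T$ is its *support*. We call vote $i$ correct if $x_i=+1$ and wrong otherwise, so that individual rejections are grouped with errors. The *lead* of $x$ is

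$$\ell(x)=\sum_{i\in T}w_ix_i .$$

Let $X_c(T)$ be the set of patterns on $T$ with lead $c$, and let $P_T(c)$ be its probability. For the whole panel we write $P(c)$.

The new votes change the lead by $2$, $0$ or $-2$. Hence they change the recognition rate by

$$\Delta=q_1q_2P(-1)-(1-q_1)(1-q_2)P(1)\quad\text{for an odd panel},\tag{2.1}$$

$$\Delta=q_1q_2P(0)-(1-q_1)(1-q_2)P(2)\quad\text{for an even panel}.\tag{2.2}$$

The result to be extended is the following, which we state with weak inequalities and call the *odds-ratio rule*.

*Theorem 0 ([10, Section V]):* Suppose all votes are single. If $Q\ge R$, then $\Delta\ge0$.

Table I lists the conditions that will be obtained.

TABLE I
CONDITIONS THAT ENSURE $\Delta\ge0$ UNDER A1–A3

| Total weight | Weights | Condition | Theorem |
|---|---|---|---|
| Odd | Each divides the larger ones | $Q\ge R$ | 3 |
| Even | 1 or 2, with some single vote | $Q\ge R$ | 3 |
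| Even | 1 and some $v\ge3$ allowed | No value of $Q$ suffices | 3 |
| Odd | At most $W$, where $W\ge 2$ | $Q\ge R^{W-1}$ | 4 |
| Odd | At most $W$, with equal $p_i$ | $Q\ge R^{g(W)}$, where $g(W)=W-2\sqrt W+O(W^{1/4})$ | 5 |
| Odd | Nearest integers to scaled log-odds | $Q\ge R$ | 6 |

## III. General Results on Marginal Decisions

A *part* of a pattern is its restriction to a subset of its support. To *reverse* a part is to change the signs of all its entries. A pattern with positive lead is *primitive* if it has no nonempty part of lead zero. By repeatedly discarding parts of lead zero, we see that every pattern of lead $c>0$ has a primitive part of lead $c$.

*Theorem 1:* Let $c$ be an integer. Let $\mathcal M$ be a family of patterns such that every pattern of lead $c$, on every subpanel, has a part in $\mathcal M$. Then for every subpanel $T$ there is a one-to-one function

$$f:X_c(T)\to\{+1,-1\}^T$$

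such that each $f(x)$ is obtained from $x$ by reversing a part that belongs to $\mathcal M$.

*Proof:* For $I\subseteq X_c(T)$, let $N(I)$ be the set of all patterns obtained from a member of $I$ by reversing one part that belongs to $\mathcal M$. By Hall's theorem [8], it suffices to prove that $|N(I)|\ge|I|$ for every such $I$.

We use induction on $|T|$. If $|I|\le1$, the inequality follows from the hypothesis on $\mathcal M$. This covers $T=\emptyset$, and we may now suppose that $|I|\ge2$.

Let $J$ be any set of patterns on $T$. For a pattern $d$ on a nonempty set $D\subseteq T$, define

$$J_d=\{y\in\{+1,-1\}^{T\setminus D}:\ (d,y)\in J\text{ and }(-d,y)\in J\}.$$

An ordered pair of distinct members of $J$ can be written in exactly one way as $((d,y),(-d,y))$, because $D$ must be the set on which they differ. Therefore

$$|J|(|J|-1)=\sum_d|J_d|,\tag{3.1}$$

where the sum is over all patterns $d$ on nonempty subsets of $T$.

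If $y\in I_d$, then $\ell(y)+\ell(d)=\ell(y)-\ell(d)=c$, and so $\ell(y)=c$. Thus $I_d\subseteq X_c(T\setminus D)$, and the induction hypothesis gives $|I_d|\le|N(I_d)|$.

Next, suppose $y'$ is obtained from $y\in I_d$ by reversing a part in $\mathcal M$. This is also a part of both $(d,y)$ and $(-d,y)$, so both $(d,y')$ and $(-d,y')$ lie in $N(I)$. In other words, $N(I_d)\subseteq (N(I))_d$.

It follows that $|I_d|\le|(N(I))_d|$ for every $d$. Summing, and applying (3.1) to $I$ and to $N(I)$, we obtain

$$|I|(|I|-1)\le|N(I)|(|N(I)|-1).$$

Since $|I|\ge2$, this forces $|N(I)|\ge|I|$. ∎

*Corollary 1:* Let $c>0$.

1) There is a bijection from $X_c(T)$ onto $X_{-c}(T)$ that reverses, in each pattern, a primitive part of lead $c$.
2) If all votes are single, there is a one-to-one function from $X_c(T)$ into $X_{c-2}(T)$ that reverses one correct vote.

*Proof:* For 1), let $\mathcal M$ consist of the primitive patterns of lead $c$. Reversing such a part lowers the lead by $2c$. The function is onto because $x\mapsto-x$ shows that $|X_c(T)|=|X_{-c}(T)|$. For 2), let $\mathcal M$ consist of the patterns formed by one correct vote. ∎

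Statement 2) is classical [3], and its cases $c=1,2$ are the matchings behind Theorem 0. Statement 1) will replace it when the weights differ. For a pattern $s$, let

$$r(s)=\prod_i r_i^{\,s_i},$$

which is the product of the odds ratios of its correct votes divided by the product of those of its wrong votes.

*Theorem 2:* Let $c>0$.

1) If $m\le r(s)\le M$ for every primitive pattern $s$ of lead $c$, then every subpanel $T$ satisfies
$$mP_T(-c)\le P_T(c)\le MP_T(-c).$$
2) If $T$ is the support of a primitive pattern $s$ of lead $c$, then $P_T(c)=r(s)P_T(-c)>0$.

*Proof:* Let $f$ be the bijection of Corollary 1. If $f$ reverses the part $s$ of $x$, then by independence the probability of $x$ is $r(s)$ times that of $f(x)$. Summing over $x\in X_c(T)$ proves 1).

For 2), suppose another pattern on $T$ had lead $c$. The part of $s$ on which the two differ would then have lead zero, which is impossible. Hence $X_c(T)=\{s\}$ and $X_{-c}(T)=\{-s\}$. ∎

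Together with (2.1), this gives the general form of the odds-ratio rule.

*Corollary 2:* The new votes give $\Delta\ge0$ for every odd subpanel if and only if $Q\ge r(s)$ for every primitive pattern $s$ of lead 1.

With single votes, a primitive pattern of lead 1 is one correct vote, and we recover the condition $Q\ge r_i$ for all $i$. For other weights we need to know how large a primitive pattern can be. In the next two lemmas, $a$ and $b$ denote its numbers of correct and wrong votes. Inequality (3.2) is a case of Sissokho's theorem [17], and we include a short proof.

*Lemma 1:* Let $s$ be primitive with lead 1, and let $\sigma$ be the total weight of its correct votes. Then

$$a(b+1)\le\sigma.\tag{3.2}$$

If all weights are at most $W$, where $W\ge2$, then

$$a\le W-\frac{W-1}{b+1},\quad\text{and in particular}\quad a\le W-1.\tag{3.3}$$

If also $a\ge2$, then $a+b\le2W-3$.

*Proof:* Let $y_1,\dots,y_a$ be the weights of the correct votes and $z_1,\dots,z_b$ those of the wrong votes, and put $z_{b+1}=1$. Both lists have sum $\sigma$. Denote their partial sums by $Y_i$ for $0\le i<a$ and $Z_j$ for $0\le j\le b$. We claim that the $a(b+1)$ numbers $Y_i-Z_j$ are distinct modulo $\sigma$.

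Otherwise $Y_{i'}-Y_i\equiv Z_{j'}-Z_j$ for some $(i,j)\ne(i',j')$. The common residue cannot be zero, so it is represented by a number strictly between $0$ and $\sigma$. This number is the sum of a cyclic run of the $y$'s and also of a cyclic run of the $z$'s. Replacing both runs by their complements if necessary, we may assume that $z_{b+1}$ is not used. The two runs then form a nonempty part of $s$ with lead zero. This contradiction proves (3.2), and (3.3) follows from $\sigma\le1+bW$.

If $a\ge2$, then $b\ge1$. Let $u$ and $v$ be the largest weights of a correct and a wrong vote, respectively. From $a(b+1)\le au$ we get $b\le u-1$. From $a(b+1)\le1+bv$ we get first $v\ge2$ and then $a\le v-1$. Since $s$ is primitive, $u\ne v$, and so $a+b\le u+v-2\le2W-3$. ∎

A set of positive integers will be called a *chain* if each member divides all larger members.

*Lemma 2:* If the weights belong to a chain, then a primitive pattern of lead $c$ has $a\le c$.

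*Proof:* Let $v$ be the largest weight in the pattern. Any collection of its votes with total weight at least $v$ has a subcollection of weight exactly $v$. Indeed, if the weights are added in decreasing order, then both $v$ and the running total are multiples of the next term, so the total cannot jump over $v$.

The correct votes outweigh the wrong ones. If a wrong vote had weight $v$, it could therefore be balanced exactly by correct votes, contrary to primitivity. Hence some correct vote has weight $v$. This vote cannot be balanced either, so the wrong votes have total weight at most $v-1$. Thus $c\ge v+(a-1)-(v-1)=a$. ∎

## IV. Relaxation of Equal Weight Assumption

### A. Weights for Which the Rule Remains Valid

*Theorem 3:* Let $\Omega$ be a set of positive integers that contains 1.

1) The odds-ratio rule is valid for all odd panels with weights in $\Omega$ if and only if $\Omega$ is a chain.
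2) The rule is valid for all even panels with weights in $\{1,2\}$ that contain a single vote. If $\Omega\not\subseteq\{1,2\}$, then some even panel with weights in $\Omega$ contains a single vote and has $\Delta<0$ for all $q_1,q_2$.

*Proof of 1):* If $\Omega$ is a chain, then by Lemma 2 a primitive pattern $s$ of lead 1 has just one correct vote. By A2, $r(s)\le R$, and Corollary 2 applies.

Otherwise, choose $u<v$ in $\Omega$ such that $u$ does not divide $v$. Put $a=\lceil v/u\rceil\ge2$ and $e=au-v-1$, so that $0\le e\le u-2$. Let $s$ have $a$ correct votes of weight $u$, one wrong vote of weight $v$, and $e$ wrong single votes. Its lead is 1.

A nonempty part of lead zero would give a positive multiple of $u$ lying in $[0,e]$ or in $[v,v+e]$. There is no such multiple, so $s$ is primitive. Give the $a$ experts of weight $u$ the odds ratio $R>1$, and give the others odds ratios slightly above 1. Then $r(s)>R$. By Theorem 2 and (2.1), this panel has $\Delta<0$ whenever $R\le Q<r(s)$.

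*Proof of 2):* Fix $R$, and consider panels with weights in $\{1,2\}$, odds ratios in $[1,R]$, and at least one single vote. We will show that

$$P(l+2)\le RP(l)\quad\text{for all integers }l\ge-1.\tag{4.1}$$

By (2.2), the case $l=0$ is the required statement. The case $l=-1$ holds by Theorem 2 and Lemma 2. For $l\ge0$ we use induction on the number of single votes.

Suppose there is exactly one single vote, correct with probability $p$. The lead is $2A\pm1$, where $A$ is the sum of the signs of the doubled votes. Only odd $l\ge1$ need be considered. The parity of $A$ is fixed, and every odd integer has a unique expression $2j\pm1$ with $j$ of that parity.

If $l+2=2j+1$, then $l=2j-1$, and $P(l+2)=\frac{p}{1-p}P(l)\le RP(l)$.

If $l+2=2j-1$, then $j\ge2$ and $l=2(j-2)+1$. Statement 2) of Corollary 1, applied to the doubled votes as if they were single, gives $\Pr(A=j)\le R\Pr(A=j-2)$. Since $1-p\le p$,

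$$P(l+2)=(1-p)\Pr(A=j)\le pR\Pr(A=j-2)=RP(l).$$

Now suppose there are several single votes. Remove one of them, correct with probability $p$, and let $P'$ refer to the remaining panel. As $l-1\ge-1$,

$$\begin{aligned}P(l+2)&=pP'(l+1)+(1-p)P'(l+3)\\&\le R\,[\,pP'(l-1)+(1-p)P'(l+1)\,]=RP(l).\end{aligned}$$

This proves (4.1).

Finally, if $\Omega$ contains $v\ge3$, take one vote of weight $v$ and $v-2$ single votes. This panel is even and has $P(0)=0<P(2)$, so $\Delta<0$ by (2.2). ∎

In particular, the votes of an odd panel may have been doubled any number of times. In the even case the single vote is needed, since a panel consisting of one doubled vote also has $P(0)=0<P(2)$.

*Example 4.1.1:* Take weights $2,2,3$ with probabilities $0.9,0.9,0.6$, and let $q_1=q_2=0.8$. Then $Q=16$ exceeds $R=9$. However, $P(1)=0.324$ and $P(-1)=0.006$, and the recognition rate falls from $0.918$ to $0.90888$.

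### B. Arbitrary Weights up to $W$

The lower bounds in the rest of this section all come from one family of panels.

*Lemma 3:* Let $u,v\ge1$ and $j\ge0$ be integers, and put

$$V=uv+1,\qquad a=V-v,\qquad b=u-1.$$

Take $a$ experts of weight $u$ and odds ratio $\rho$, together with $b+2j$ experts of weight $V$ and odds ratio $\rho'$. This panel is odd, and

$$P(1)/P(-1)=\rho^a/(\rho')^b.$$

*Proof:* Since $ua-Vb=1$, the lead 1 is attainable and the panel is odd. In a pattern $x$ of lead 1, let $\alpha$ and $\beta$ be the sums of the signs in the two groups, so that $u\alpha+V\beta=1$. As $u$ and $V$ are coprime,

$$\alpha=a-Vt,\qquad\beta=-b+ut$$

for some integer $t$.

Now $\alpha\equiv a$ and $\beta\equiv b$ modulo 2. Hence $Vt$ and $ut$ are both even, and so $t$ is even. Also $|Vt|=|a-\alpha|\le2a<2V$. Therefore $t=0$. Every pattern $x$ of lead 1 is thus $\rho^a/(\rho')^b$ times as probable as $-x$. ∎

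*Theorem 4:* Let $W\ge2$. An odd panel with weights at most $W$ satisfies

$$P(1)\le R^{W-1}P(-1),\tag{4.2}$$

and so $\Delta\ge0$ if $Q\ge R^{W-1}$. Conversely, given $R>1$ and new votes with $Q<R^{W-1}$, there are arbitrarily large odd panels with weights at most $W$ and largest odds ratio $R$ for which $\Delta<0$.

*Proof:* By A2 and (3.3), a primitive pattern of lead 1 has $r(s)\le R^{W-1}$. Theorem 2 then gives (4.2).

For the converse, use Lemma 3 with $u=W-1$, $v=1$, $\rho=R$ and any $j$. The ratio $P(1)/P(-1)$ is $R^{W-1}/(\rho')^{W-2}$, which exceeds $Q$ when $\rho'\in(1,R]$ is close enough to 1. ∎

The matching itself is also best possible. For $W\ge3$ and $c=1$, it reverses at most $2W-3$ votes. This is stated in Lemma 1 when $a\ge2$, while for $a=1$ inequality (3.2) gives $a+b\le W$. In the panel just constructed, with $j=0$, there are $2W-3$ experts and only one pattern of lead 1, so every vote must be reversed.

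### C. Equal Probabilities

The preceding example gives the larger weight to the weaker experts. We now show that almost the same exponent is needed when all experts are equally good.

*Theorem 5:* For each $W\ge2$ there is an integer $g(W)$ with the following property. Given $R>1$, we have $\Delta\ge0$ for all odd panels with weights at most $W$ and all odds ratios equal to $R$ if and only if $Q\ge R^{g(W)}$. Moreover,

$$W-2\sqrt W-O(W^{1/4})\le g(W)\le W+1-2\sqrt{W-1},$$

and the upper bound is attained whenever $W-1$ is a perfect square.

*Proof:* Here $r(s)=R^{a-b}$. By Corollary 2, the required $g(W)$ is the largest value of $a-b$ among primitive patterns of lead 1 with weights at most $W$. By (3.3) and the inequality of the arithmetic and geometric means,

$$a-b\le W+1-(b+1)-\frac{W-1}{b+1}\le W+1-2\sqrt{W-1}.$$

On the other hand, Lemma 3 with $\rho=\rho'=R$ shows that

$$g(W)\ge uv+2-u-v\quad\text{whenever }uv+1\le W.\tag{4.3}$$

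If $W-1$ is a square, the choice $u=v=\sqrt{W-1}$ meets the upper bound.

In general, let $m=\lceil\sqrt{W-1}\,\rceil$ and $t=\lceil\sqrt{m^2-W+1}\,\rceil$. Since $m^2-W+1<2m$, we have $t=O(W^{1/4})$. For large $W$, the integers $u=m-t$ and $v=m+t$ are positive and satisfy $W-1-2t\le uv\le W-1$. By (4.3), $g(W)\ge W+1-2m-2t$, which gives the lower bound. ∎

This locates the point at which Condorcet's monotonicity breaks down for weighted juries.

*Corollary 3:* Let all experts, old and new, be correct with the same probability $p\in(1/2,1)$. Two new single votes never lower the recognition rate of an odd panel with weights at most 6. For every such $p$, they lower that of the panel with weights $2,2,2,2,7$.

*Proof:* Here $Q=R^2$. Since $g(6)$ is an integer not exceeding $7-2\sqrt5<3$, we have $g(6)\le2$. Lemma 3 with $u=2$, $v=3$ and $j=0$ gives the stated panel, for which $P(1)/P(-1)=R^3>Q$. ∎

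*Example 4.3.1:* With $p=0.8$, the recognition rate of this panel falls from $0.88064$ to about $0.87818$. It still falls if the expert of weight 7 is made the best one, with probability $0.85$, since then $P(1)/P(-1)\approx45.2$ while $Q=16$.

### D. Rounded Log-Odds Weights

For a symmetric two-class problem, the optimal weights are proportional to $\ln r_i$ [13], [16]. It is natural to round them to integers. The original rule then holds for odd panels, however large the weights are.

*Theorem 6:* Suppose the panel is odd and that, for some $\eta>0$,

$$\left|w_i-\eta^{-1}\ln r_i\right|\le\tfrac12\quad\text{for all }i.$$

Then $Q\ge R$ implies $\Delta\ge0$. The constant $1/2$ cannot be replaced by any larger one.

*Proof:* Let $W$ be the largest weight in the panel, so that $\ln R\ge\eta(W-\frac12)$. Let $s$ be primitive with lead 1. If $a=1$, then $r(s)\le R$. If $a\ge2$, then necessarily $W\ge2$, and Lemma 1 gives

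$$\ln r(s)\le\eta\left(\ell(s)+\frac{a+b}2\right)\le\eta\left(1+\frac{2W-3}2\right)=\eta\left(W-\frac12\right)\le\ln R.$$

The first assertion now follows from Corollary 2.

For the second, let $1/2<\tau\le1$ and $\eta=1$. Take weights $2,2,3$ with log-odds $2+\tau,\ 2+\tau,\ 3-\tau$. By Lemma 3 with $u=2$ and $v=1$,

$$\ln\frac{P(1)}{P(-1)}=1+3\tau>2+\tau=\ln R,$$

so the rule fails for this panel. ∎

## V. Doubling Versus Eliminating a Vote

An even panel can be made odd by doubling a single vote $j$ or by eliminating another single vote $i$. When all votes are single, it is shown in [10, Section VI-A] that doubling gives the higher recognition rate if $r_ir_j>r_kr_l$ for all pairs $k,l$ of other experts. Eliminating is better if all these inequalities are reversed. Theorem 2 extends this comparison to weighted panels.

*Theorem 7:* Let $i$ and $j$ be distinct experts with single votes.

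1) Doubling $j$ is at least as good as eliminating $i$, in every even subpanel containing both, if and only if $r_ir_j\ge r(s)$ for every primitive pattern $s$ of lead 2 among the other experts. The same holds with the two actions interchanged and the inequality reversed.
2) Suppose the panel is even, its weights belong to a chain, and there are at least two other experts. If $r_ir_j\ge r_kr_l$ for all pairs $k,l$ of other experts, then doubling $j$ is at least as good as eliminating $i$.

*Proof:* Either action changes an even lead by one, so only ties are affected. Doubling resolves a tie correctly when $x_j=+1$, and eliminating does so when $x_i=-1$. Let $T$ be the set of other experts in the subpanel. After the common cases are cancelled, the advantage of doubling is

$$p_ip_jP_T(-2)-(1-p_i)(1-p_j)P_T(2).$$

The support of a pattern of lead 2 has even weight, so 1) follows from Theorem 2 with $c=2$.

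For 2), Lemma 2 shows that $s$ has at most two correct votes. By A2, $r(s)$ is at most the product of the two largest odds ratios among the other experts. ∎

The condition of [10] in favor of eliminating does not carry over, even to weights 1 and 2.

*Example 5.1:* Let $p_i=0.6$ and $p_j=0.95$, and let there be three other experts, each with weight 2 and probability $0.9$. Then $r_ir_j=28.5$ is smaller than every $r_kr_l=81$. Nevertheless $P_T(2)/P_T(-2)=9<28.5$, so doubling is strictly better.

## VI. Concluding Remarks

Under A1–A3, the reach of the odds-ratio rule depends on the arithmetic of the weights. For odd panels, the rule needs no change if the weights are obtained by repeated doubling or by rounding scaled log-odds. For general weights up to $W\ge2$ its threshold becomes $R^{W-1}$, and this cannot be lowered. For even panels with ties rejected, no weight beyond 2 can be allowed alongside single votes.

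These results also cover a form of dependence. Suppose an odd number of single votes are divided into mutually independent groups of at most $W$ members, where $W\ge2$, with any dependence inside a group. Suppose further that, for some constant $R$, the lead $G$ of each group satisfies

$$\Pr(G=-t)\le\Pr(G=t)\le R\Pr(G=-t)\quad\text{for all }t>0.$$

Conditionally on the values $|G|$, the groups with nonzero lead form an odd weighted panel with odds ratios in $[1,R]$. Averaging shows that (4.2) still holds. Groups of identical classifiers show that its exponent remains sharp.

Two questions are left open. We have determined $g(W)$ for general $W$ only to within $O(W^{1/4})$. Also, the proof of Theorem 1 gives no efficient way to compute the image of a given pattern.
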